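\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\HT}{\hat\theta_{HT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Inadmissibility of the Horvitz-Thompson estimator under all symmetric convex losses in experiments with network interference}
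\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the inadmissibility of the Horvitz-Thompson estimator under network interference, put forward by Karwa and Airoldi for mean squared error, extends to other losses. For an arbitrary design and exposure model, we give a necessary and sufficient condition for a single estimator to dominate the Horvitz-Thompson estimator under every symmetric convex loss. When the condition holds, the dominating estimator can be taken to be linear. When it fails, the Horvitz-Thompson estimator is admissible among all estimators under the hyperbolic cosine loss. A weighted form of the condition characterizes inadmissibility under every power loss. We then turn to the classical designs. Under Bernoulli and Completely Randomized designs, one shrinkage estimator of the direct or total effect lowers all symmetric convex risks by a common factor, on every graph whose minimum degree exceeds a multiple of the logarithm of its maximum degree. The logarithmic order cannot be improved in general, but minimum degree two or four suffices on large classes of graphs. Under Cluster Randomized designs with an interior unit in every cluster, in contrast, the Horvitz-Thompson estimator of the total effect is admissible under all large power losses. Finally, we show that neither symmetry nor convexity of the loss can be dropped in general.
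\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

Randomized experiments allow causal effects in a finite population to be estimated without a probability model for the outcomes. The potential outcomes are held fixed, and an estimator is judged by its distribution over the assignments that the design could have produced. When units interfere through a network, an exposure model specifies which potential outcomes each assignment reveals. Weighting the revealed outcomes by their inverse propensity scores gives the Horvitz-Thompson (HT) estimator \citep{HT52,AS17}, which is the standard unbiased estimator in this setting.

Exposure is not assigned directly, so the number of units in a given exposure condition is usually random. Theorem 5.5 of \citet{KA18} asserts that under such \emph{non-constant} designs the HT estimator is inadmissible for mean squared error. The competitor is $(1-k)\HT$ for a small constant $k$, and the comparison rests on the decomposition of the risk into variance and squared bias.

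That decomposition is special to squared error. It gives no information to an experimenter who reports absolute errors, or who cares only about errors that exceed a tolerance. The natural question is whether the HT estimator can be improved without first agreeing on a loss function.

\paragraph{Related work}
In survey sampling, the HT estimator is admissible for squared error among unbiased estimators \citep{GJ65}, and its admissibility among all estimators for designs of fixed size goes back to \citet{J65,J66}. Admissibility of the sample mean under a wide class of losses was proved by \citet{J68,J77}. Under interference, the closest work is that of \citet{KA18,KA23}. The second paper treats random and fixed exposure counts within the class of linear estimators, and proposes a conditional HT estimator. A recent line of work studies minimax risk in design-based inference, in some cases together with admissibility \citep{AL26,SDT26,KHS26,KA26}. These results on experiments and on minimax risk concern squared error.

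Domination over a whole class of losses was studied by \citet{H85}, who required improvement for every nondecreasing function of the size of the error. \citet{BH89} applied this criterion to least squares in the normal linear model. We borrow their point of view. We also use the classical link between doubly substochastic matrices and convex inequalities \citep{MOA11}, and the view of an experiment as a sampling design on a population of potential outcomes, as in \citet{KA26}. We are not aware of an earlier characterization of the designs under which the HT estimator is inadmissible for all convex, or all power, losses.

\subsection{Summary of Contributions and Organization}

Section \ref{sec:overview} describes the results informally and Section \ref{sec:setup} fixes the framework. All proofs are in Appendix \ref{sec:proofs}.

\emph{Inadmissibility beyond squared error:} In Section \ref{sec:main} we strengthen the conclusion of the theorem of \citet{KA18} to domination by one estimator under all symmetric convex losses, and we find exactly the designs for which this conclusion is true (Theorem \ref{thm:convex}). We do the same for inadmissibility under every power loss (Theorem \ref{thm:power}). Both results allow arbitrary nonlinear competitors.

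\emph{Classical designs:} In Section \ref{sec:designs} we verify the stronger conclusion for Bernoulli and Completely Randomized designs under explicit conditions on the graph. We also show that it fails on some graphs of logarithmic minimum degree, and for Cluster Randomized designs with interior units.

\emph{The class of losses:} In Section \ref{sec:limits} we show that simultaneous domination is impossible once asymmetric losses are included. Under a mild condition on the design, the same is true for non-convex losses.

\section{Overview of the main results}
\label{sec:overview}

\paragraph{Exchanging errors between assignments}
The error of the HT estimator under the realized assignment is unknown. Its difference from a suitable combination of the errors under \emph{other} assignments may nevertheless be observable. In that case the analyst can exchange the one for the other.

\begin{example}
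\label{ex:swap}
Consider the total effect on a $d$-regular graph, $d\ge1$, under a Bernoulli design with $p=1/2$. All propensity scores equal $\pi=2^{-d-1}$. Put $\lambda=1/\pi-1\ge3$, and let $\bar Y_1$ and $\bar Y_0$ be the mean outcomes when everyone and no one is treated. Under these two assignments the HT estimator has errors
\[
\lambda\bar Y_1+\bar Y_0\qquad\text{and}\qquad-\lambda\bar Y_0-\bar Y_1 .
\]
Replace $\pi$ by $1-\pi$ under these two assignments only. The errors become
\[
(\lambda\bar Y_0+\bar Y_1)/\lambda\qquad\text{and}\qquad-(\lambda\bar Y_1+\bar Y_0)/\lambda .
\]
Two equally likely absolute errors have changed places and have been divided by $\lambda$.
\end{example}

\paragraph{An exact condition}
In general the exchange involves many assignments, and is balanced by the stationary distribution of a Markov chain. We call a family of samples that supports such an exchange a \emph{masking family}. Theorems \ref{thm:convex} and \ref{thm:power} show that this mechanism is complete: where it is not available, no estimator improves on the HT estimator under a sufficiently fast growing loss.

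\paragraph{The classical designs behave differently}
Table \ref{tab:summary} lists some consequences. The fourth and fifth rows show that simultaneous domination is strictly stronger than inadmissibility under every power loss, and that the latter is strictly stronger than inadmissibility under squared error.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|p{8.7cm}|c|c|}
\hline
Design, estimand and graph & Inadmissible for & One improvement\\
 & every $|t|^q$, $q\ge1$ & for all losses in $\cL$\\
\hline
Bernoulli or Completely Randomized with $p=1/2$, direct or total effect, $d\ge5\log_2D+7$ & yes & yes\\
\hline
Bernoulli with $p=1/2$, total effect, regular or triangle-free graph, $d\ge2$ & yes & yes\\
\hline
Bernoulli with $p=1/2$, direct effect, regular graph or no 4-cycles, $d\ge4$ & yes & yes\\
\hline
Bernoulli, total effect, regular graph with $d\ge1$, some propensity score above $1/2$ & yes & no\\
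\hline
Bernoulli, direct effect, the graphs of Theorem \ref{thm:log} & no & no\\
\hline
Cluster Randomized, total effect, an interior unit in every cluster & no & no\\
\hline
\end{tabular}
\caption{Inadmissibility of the HT estimator. Here $d$ is the minimum degree, $D-1$ is the maximum degree, and $\cL$ is the class of symmetric convex losses.}
\label{tab:summary}
\end{table}

\section{Potential Outcomes, samples and losses}
\label{sec:setup}

\subsection{Estimands and samples}

Let $G$ be an undirected interference graph on the units $1,\dots,n$. Write $N_i$ for the set of neighbors of $i$, and put $N_i^+=N_i\cup\{i\}$, $d=\min_i|N_i|$ and $D=\max_i|N_i^+|$. Under an assignment $\bz\in\{0,1\}^n$, unit $i$ is in a treatment and exposure condition that is a known function of $\bz_{N_i^+}$. If that condition is $\tau$, we observe $Y_i(\tau)$. There are no structural assumptions, so the entries of the table of potential outcomes are arbitrary real numbers. For two distinct conditions $\tau_1$ and $\tau_0$, the estimand is
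\[
\theta=\frac1n\sum_{i=1}^n\{Y_i(\tau_1)-Y_i(\tau_0)\}.
\]
The remaining potential outcomes are \emph{nuisance} outcomes. For both the \emph{direct effect} and the \emph{total effect}, $\tau_0$ means that all of $N_i^+$ is in control. For the direct effect, $\tau_1$ means that $i$ is treated and all of $N_i$ is in control. For the total effect, $\tau_1$ means that all of $N_i^+$ is treated.

Let $J=\{1,\dots,n\}\times\{0,1\}$, and define $y\in\mathbb R^J$ by $y_{(i,1)}=Y_i(\tau_1)/n$ and $y_{(i,0)}=-Y_i(\tau_0)/n$. Then $\theta=\theta(y)=\sum_jy_j$. The \emph{sample} $S(\bz)\subset J$ consists of the pairs $(i,a)$ such that $\bz$ puts unit $i$ in condition $\tau_a$. It contains at most one index of each unit.

A design is the distribution of a random assignment $\bZ$. It gives each sample a probability $P(S)=\Pp(S(\bZ)=S)$. Let $\cS$ be the set of samples with $P(S)>0$, and let $P_*=\min_{S\in\cS}P(S)$. We assume throughout that the propensity scores $\pi_j=\Pp(j\in S(\bZ))$ are positive, so that they are also less than one. On the sample $S$, the HT estimator and its error are the linear forms
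\[
H_S(y)=\sum_{j\in S}\frac{y_j}{\pi_j},\qquad e_S(y)=H_S(y)-\theta(y).
\]

\subsection{Losses and admissibility}

An estimator $\delta$ is a Borel function of the assignment and the observed outcomes. Estimators that agree on all assignments of positive probability are identified. The risk under a loss $L$ is $R_L(\delta)=\E L(\delta-\theta)$, which is a function of the table. We say that $\delta$ \emph{dominates} $\HT$ under $L$ if $R_L(\delta)\le R_L(\HT)$ at every table, with strict inequality at some table. If there is no such $\delta$, then $\HT$ is \emph{admissible} under $L$.

Let $\cL$ be the class of even convex functions $L:\mathbb R\to[0,\infty)$ with $L(0)=0$ that are not identically zero. It includes the power losses $|t|^q$ for $q\ge1$, the Huber losses, the tolerance losses $(|t|-c)_+$, and $\cosh t-1$.

\begin{definition}[Simultaneous Domination]
The HT estimator is simultaneously dominated if one estimator dominates it under every $L\in\cL$.
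\end{definition}

One degenerate case must be set aside. Call a design \emph{exhaustive} if $\pi_{(i,0)}+\pi_{(i,1)}=1$ for every $i$.

\begin{proposition}
\label{prop:exhaustive}
Under an exhaustive design, $\HT$ is admissible for every nonnegative loss that vanishes at zero and nowhere else.
\end{proposition}

\begin{remark}
A Bernoulli design without interference is exhaustive, and its treated and control counts are random. This elementary observation shows that the hypothesis of a non-constant design in \citet[Theorem 5.5]{KA18} is not by itself sufficient, even for squared error. We do not rely on that theorem.
\end{remark}

\section{Inadmissibility of the Horvitz-Thompson estimator beyond squared error}
\label{sec:main}

\subsection{Necessary and sufficient conditions}

Adding to $y$ a vector $u$ that vanishes on $S$ leaves the data from the sample $S$ unchanged. The following definition asks that no such perturbation can move the error at $S$ more than it moves the errors at all other samples of a family.

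\begin{definition}[Masking Family]
A nonempty family $\cF\subset\cS$ is masking with weights $r_S>0$, $S\in\cF$, if for every $S\in\cF$ and every $u\in\mathbb R^J$ that vanishes on $S$,
\begin{equation}
\label{eq:mask}
r_S|e_S(u)|\le\max_{T\in\cF\setminus\{S\}}r_T|e_T(u)| .
\end{equation}
The maximum of the empty set is zero.
\end{definition}

\begin{theorem}[Inadmissibility for all Symmetric Convex Losses]
\label{thm:convex}
For any exposure model and any design that is not exhaustive, the following are equivalent.
\begin{enumerate}
\item[(a)] One linear estimator dominates $\HT$ under every $L\in\cL$.
\item[(b)] $\HT$ is inadmissible under every $L\in\cL$.
\item[(c)] $\HT$ is inadmissible under the loss $\cosh t-1$.
\item[(d)] There is a masking family with equal weights.
\end{enumerate}
\end{theorem}

Thus an improvement under the single loss in (c), however irregular the estimator that achieves it, guarantees a linear improvement under all of $\cL$. For power losses, homogeneity allows unequal weights.

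\begin{theorem}[Inadmissibility for all Power Losses]
\label{thm:power}
For any exposure model and any design that is not exhaustive, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $q\ge1$, some linear estimator dominates $\HT$ under $|t|^q$.
\item[(b)] $\HT$ is inadmissible under $|t|^q$ for arbitrarily large values of $q$.
\item[(c)] There is a masking family, with some choice of weights.
\end{enumerate}
\end{theorem}

\begin{remark}
Both conditions depend on the design only through $\cS$ and the propensity scores. Condition (d) of Theorem \ref{thm:convex} can be decided with at most $|\cS|^2$ linear programs. Start from $\cF=\cS$, and keep deleting any sample that violates \eqref{eq:mask} with equal weights. A member of a masking family with equal weights is never deleted, so (d) holds exactly when some sample survives.
\end{remark}

\subsection{Improving the Horvitz-Thompson estimator by shrinkage}

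In many experiments, it is enough to let the shrinkage constant of \citet{KA18} depend on the sample. The relevant condition compares the largest possible error with the estimand:
\begin{equation}
\label{eq:over}
\max_{S\in\cS}|e_S(y)|>|\theta(y)|\qquad\text{whenever }\theta(y)\ne0 .
\end{equation}

\begin{proposition}
\label{prop:shrink}
If \eqref{eq:over} holds, there are a function $k:\cS\to(0,1)$ and a constant $\kappa>0$ such that $\delta=\{1-k(S(\bZ))\}\HT$ satisfies
\begin{equation}
\label{eq:uniform}
R_L(\delta)\le(1-\kappa)R_L(\HT)\qquad\text{for every $L\in\cL$ and every table.}
\end{equation}
\end{proposition}

The improvement in \eqref{eq:uniform} is strict at every table where $\HT$ has positive risk. It therefore persists when the outcomes are known to be bounded or binary.

\section{Analytical results for the classical designs}
\label{sec:designs}

In a Bernoulli design, units are treated independently with probability $p\in(0,1)$. The restricted Bernoulli design conditions on $\bZ\notin\{\mathbf0,\mathbf1\}$. A Completely Randomized Design (CRD) treats a uniformly chosen set of $n_t$ units, $0<n_t<n$, and we then write $p=n_t/n$. In each case let $\eta=\min(p,1-p)$.

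\subsection{Bernoulli and Completely Randomized designs on general graphs}

Our first result places no restriction on the form of the exposure model or on the number of units. It asks only that the two conditions being compared are rare for each unit.

\begin{theorem}[Rare Exposure Conditions]
\label{thm:rare}
Consider a Bernoulli, restricted Bernoulli or Completely Randomized design, and let $s=\max_i\{\pi_{(i,0)}+\pi_{(i,1)}\}$. If
\[
sD^5\le\eta/25,
\]
then \eqref{eq:over} holds. Hence a shrinkage estimator satisfies \eqref{eq:uniform}.
\end{theorem}

\begin{corollary}
\label{cor:degree}
For the direct and total effects under these designs, \eqref{eq:uniform} holds on every graph with $(1-\eta)^{d-1}D^5\le\eta/25$. When $p=1/2$, it is enough that $d\ge5\log_2D+7$.
\end{corollary}

A large minimum degree alone does not suffice. The next result shows that the logarithm in Corollary \ref{cor:degree} is of the right order.

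\begin{theorem}[The Logarithm is Needed]
\label{thm:log}
Fix $p\in(0,1)$ and $0<c<1-p$. There are graphs with arbitrarily large $d$ and with $d\ge c\log_2D$ on which, under the Bernoulli design, the HT estimator of the direct effect is inadmissible under squared error, but is admissible under $\cosh t-1$ and under $|t|^q$ for all sufficiently large $q$.
\end{theorem}

\subsection{Bernoulli designs on graphs of small degree}

The graphs of Theorem \ref{thm:log} have many nested neighborhoods. Without nesting, the maximum degree plays no role.

\begin{theorem}[Graphs without Nested Neighborhoods]
\label{thm:nested}
Under a Bernoulli design on a graph with $d\ge1$, condition \eqref{eq:over}, and hence \eqref{eq:uniform}, holds in each of the following cases.
\begin{enumerate}
\item[(i)] The estimand is the total effect, no $N_l^+$ is a proper subset of any $N_i^+$, and $p^{d+1}+(1-p)^{d+1}<1/2$.
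\item[(ii)] The estimand is the direct effect, either $G$ is regular or $N_l\not\subset N_i^+$ for all $l\ne i$, and
\[
p\ge\frac1{d+1},\qquad 2p(1-p)^d<\frac{d^d}{(d+1)^{d+1}} .
\]
\end{enumerate}
\end{theorem}

At $p=1/2$ the inequalities hold for $d\ge2$ in (i) and for $d\ge4$ in (ii). With these degrees, case (i) covers regular graphs, triangle-free graphs, and the disjoint cliques of partial interference. Case (ii) covers regular graphs and graphs without 4-cycles. For the total effect on regular graphs we can give the answer for every $p$.

\begin{proposition}
\label{prop:regular}
Consider the total effect under a Bernoulli design on a $d$-regular graph, $d\ge1$. Then $\HT$ is inadmissible under every power loss. It is simultaneously dominated if and only if $\max(p,1-p)^{d+1}\le1/2$.
\end{proposition}

\subsection{Cluster Randomized designs}

Partition the units into $K$ clusters and treat a uniformly chosen set of $K_t$ clusters, $0<K_t<K$. Randomizing clusters is a standard way to estimate the total effect \citep{U13}. Call unit $i$ \emph{interior} if $N_i^+$ lies within one cluster.

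\begin{theorem}[Admissibility under Cluster Randomization]
\label{thm:cluster}
If every cluster has an interior unit, then the HT estimator of the total effect is admissible under $\cosh t-1$ and under $|t|^q$ for all sufficiently large $q$.
\end{theorem}

\section{Losses that are not symmetric or not convex}
\label{sec:limits}

We now ask whether $\cL$ can be replaced by a larger class. Two asymmetric convex losses already rule out a common improvement.

\begin{proposition}
\label{prop:asym}
Consider any design. If $R_L(\delta)\le R_L(\HT)$ at every table for both $L(t)=\exp(t)-t-1$ and $L(t)=\exp(-t)+t-1$, then $\delta=\HT$.
\end{proposition}

Without convexity we arrive at the universal domination of \citet{H85}. His class includes the loss $I(t\ne0)$.

\begin{proposition}
\label{prop:zeroone}
Suppose that $S\cup T\ne J$ for all $S,T\in\cS$. If $\Pp(\delta=\theta)\ge\Pp(\HT=\theta)$ at every table, then $\delta=\HT$. In particular, $\HT$ is not universally dominated.
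\end{proposition}

The hypothesis holds for the direct effect on any graph with an edge, because a sample that contains $(i,1)$ contains no index of a neighbor of $i$. It cannot be omitted, since the estimator of Example \ref{ex:swap} dominates $\HT$ universally.

\section{Discussion}

We have determined when the inadmissibility of the HT estimator holds across all symmetric convex losses, and when it holds across all power losses. Under Bernoulli and Completely Randomized designs with rare exposure conditions, experimenters with different losses in $\cL$ can agree on one better estimator. Under cluster randomization with interior units they cannot.

These are results about admissibility, and we do not claim that the gains are large. The constant $\kappa$ that we obtain is proportional to $P_*$, which can be exponentially small in $n$. Our proofs of admissibility use the fact that the outcomes are unrestricted. The largest gain in mean squared error that is compatible with simultaneous domination remains open. So does the best coefficient of $\log_2D$ for the direct effect at $p=1/2$, which our results place between $1/2$ and $5$.

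\appendix

\section{Proofs}
\label{sec:proofs}

We write $\iota_j$ for the $j$th coordinate vector of $\mathbb R^J$. For a sample $S$, let $\omega_S$ be the uniform probability vector on $J\setminus S$. Thus $\theta(\omega_S)=1$ and $H_T(\omega_S)\ge0$, with equality exactly when $T\subset S$.

\subsection{Proof of Proposition \ref{prop:exhaustive}}

\begin{proof}
If $y_{(i,1)}/\pi_{(i,1)}=y_{(i,0)}/\pi_{(i,0)}$ for all $i$, then $\HT=\theta$ under every possible assignment. An estimator whose risk is nowhere larger must be exact at these tables as well. Only one index of each unit is observed, so any data can be completed to such a table. The estimator therefore equals $\HT$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:convex} and \ref{thm:power}}

We first need three lemmas. The first is a Rao-Blackwell reduction.

\begin{lemma}
\label{lem:reduce}
Let $L$ be convex and suppose that $R_L(\delta)\le R_L(\HT)$ at every table. Fix the nuisance outcomes and put $h_S(y)=\E[\delta\mid S(\bZ)=S]-H_S(y)$. Then $h_S$ depends only on $(y_j)_{j\in S}$, and
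\begin{equation}
\label{eq:dom}
\sum_{S\in\cS}P(S)\{L(e_S(y)+h_S(y))-L(e_S(y))\}\le0\qquad\text{for all }y .
\end{equation}
If $\delta$ dominates $\HT$, the nuisance outcomes can be fixed so that some $h_S$ is not identically zero.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:dom} follows from the conditional Jensen inequality. For the last claim, take the nuisance outcomes from a table where the domination is strict. Then \eqref{eq:dom} is strict at the corresponding $y$.
\end{proof}

\begin{lemma}
\label{lem:dual}
If finitely many linear forms on a vector space satisfy $|f|\le\max_T|f_T|$, then $f=\sum_Tc_Tf_T$ for some coefficients with $\sum_T|c_T|\le1$.
\end{lemma}

\begin{proof}
The map $(f_T(u))_T\mapsto f(u)$ is a well defined linear functional of norm at most one for the maximum norm. Extend it to all vectors by the Hahn-Banach theorem.
\end{proof}

\begin{lemma}
\label{lem:indep}
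If the design is not exhaustive, then $e_S$ and $e_T$ are linearly independent for distinct $S,T\in\cS$.
\end{lemma}

\begin{proof}
The coefficient of $y_j$ in $e_S$ is $1/\pi_j-1>0$ for $j\in S$, and is $-1$ otherwise. If $e_T=te_S$ with $T\ne S$, the signs force $t<0$ and $T=J\setminus S$. Each unit then has one index $j\in S$ and one index $j'\in T$. Comparing coefficients gives $t(1/\pi_j-1)=-1$ and $1/\pi_{j'}-1=-t$. Hence $(1-\pi_j)(1-\pi_{j'})=\pi_j\pi_{j'}$, that is, $\pi_j+\pi_{j'}=1$. This holds for every unit, so the design is exhaustive.
\end{proof}

The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) of Theorem \ref{thm:convex} and (a)$\Rightarrow$(b) of Theorem \ref{thm:power} are immediate. We prove the remaining ones.

\begin{proof}[A masking family implies (a) in both theorems]
Let $\cF$ be masking. For Theorem \ref{thm:convex}, take $r_S=w_S=1$ and any $L\in\cL$. For Theorem \ref{thm:power}, take $L(t)=|t|^q$ and $w_S=r_S^q$. In both cases $L(r_St)=w_SL(t)$.

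Apply Lemma \ref{lem:dual} on the space of vectors that vanish on $S$. It gives coefficients $c_{ST}$, $S,T\in\cF$, with $c_{SS}=0$ and $\sum_T|c_{ST}|\le1$, such that the linear form
\[
\Delta_S=\frac1{r_S}\sum_{T\in\cF}c_{ST}r_Te_T-e_S
\]
is zero on that space. So $\Delta_S(y)$ depends only on the observed coordinates $(y_j)_{j\in S}$.

Complete $(|c_{ST}|)$ to a stochastic matrix by adding mass to the diagonal, and let $\mu$ be a stationary distribution of that matrix. Then
\begin{equation}
\label{eq:stationary}
\sum_{S\in\cF}\mu_S|c_{ST}|\le\mu_T\qquad\text{for all }T\in\cF .
\end{equation}
Put $a_S=\epsilon\mu_Sw_S/P(S)$, with $\epsilon>0$ so small that every $a_S\le1/2$. Define the linear estimator
\[
\delta=H_S(y)+a_S\Delta_S(y)\quad\text{if }S\in\cF,\qquad\delta=H_S(y)\quad\text{otherwise.}
\]
In the setting of Theorem \ref{thm:convex}, it does not depend on $L$.

For $S\in\cF$, the number $r_S(e_S+a_S\Delta_S)$ is a convex combination. It gives weight $1-a_S$ to $r_Se_S$, weight $a_S|c_{ST}|$ to $\sgn(c_{ST})r_Te_T$, and the remaining weight to zero. By Jensen's inequality and the symmetry of $L$,
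\begin{equation}
\label{eq:jensen}
w_SL(e_S+a_S\Delta_S)\le(1-a_S)w_SL(e_S)+a_S\sum_T|c_{ST}|w_TL(e_T).
\end{equation}
Multiply by $P(S)/w_S$, sum over $S\in\cF$, and use \eqref{eq:stationary}:
\[
R_L(\delta)-R_L(\HT)\le\epsilon\sum_{T\in\cF}\Big(\sum_{S\in\cF}\mu_S|c_{ST}|-\mu_T\Big)w_TL(e_T)\le0 .
\]

For strictness, choose $S$ with $\mu_S>0$. Since $\Delta_S(\omega_S)=0$ and $e_S(\omega_S)=-1$, some $c_{ST}$ is nonzero. Choose $t_0$ with $L(t_0)>0$. By Lemma \ref{lem:indep}, there is a $y$ with $r_Se_S(y)=t_0$ and $\sgn(c_{ST})r_Te_T(y)=-t_0$. Both points have positive weight in the convex combination, and $L$ is not affine between them. Hence \eqref{eq:jensen} is strict at this $y$.
\end{proof}

\begin{proof}[Theorem \ref{thm:convex}, (c) implies (d)]
Take the functions $h_S$ from Lemma \ref{lem:reduce}, and let $\cF$ be the nonempty family of samples for which $h_S$ is not identically zero. Suppose that $\cF$ is not masking with equal weights. Then there are $S\in\cF$ and $u$ vanishing on $S$ with
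\[
e_S(u)=1>\rho=\max_{T\in\cF\setminus\{S\}}|e_T(u)| .
\]
Choose $y$ with $h_S(y)\ne0$, and let $\sigma$ be the sign of $h_S(y)$. Evaluate \eqref{eq:dom} at $y+\sigma tu$. The value of $h_S$ does not depend on $t$, and the samples outside $\cF$ contribute zero. Therefore
\begin{align*}
&P(S)\big\{\cosh\big(t+\sigma e_S(y)+|h_S(y)|\big)-\cosh\big(t+\sigma e_S(y)\big)\big\}\\
&\qquad\le\sum_{T\in\cF\setminus\{S\}}P(T)\cosh\big(e_T(y)+\sigma te_T(u)\big).
\end{align*}
As $t\to\infty$, the left side is asymptotic to a positive multiple of $\exp(t)$, while the right side is $O(\exp(\rho t))$. This is a contradiction.
\end{proof}

\begin{proof}[Theorem \ref{thm:power}, (b) implies (c)]
Let $q\to\infty$ through values for which $\HT$ is inadmissible. For each $q$, take functions $h_S$, not all zero, from Lemma \ref{lem:reduce}. Fix a norm on $\mathbb R^J$ and a constant $b$ with $|e_T(y)|\le b\|y\|$ for all $T$ and $y$. By \eqref{eq:dom}, $P_*|e_S(y)+h_S(y)|^q\le b^q\|y\|^q$. It follows that $h_S(0)=0$ and that
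\[
M_S=\sup_{y\ne0}\frac{|h_S(y)|}{\|y\|}<\infty,\qquad M=\max_SM_S>0 .
\]
These quantities depend on $q$. Pass to a subsequence along which $(M_S/M)^{1/q}$ converges, for every $S$, to a limit $r_S\in[0,1]$. The largest limit is one, so $\cF=\{S:r_S>0\}$ is nonempty. We show that it is masking with these weights.

Fix $S\in\cF$ and $u$ vanishing on $S$. By homogeneity we may assume that $e_S(u)=1$. For each large $q$ we have $M_S>0$, and we choose $y\ne0$ with $|h_S(y)|\ge M_S\|y\|/2$. Let $\sigma$ be the sign of $h_S(y)$, and put $y'=y+\sigma q\|y\|u$. Then $h_S(y')=h_S(y)$ and $\sigma e_S(y')\ge(q-b)\|y\|>0$. For every $T$,
\[
|e_T(y')|\le(q|e_T(u)|+b)\|y\|,\qquad|h_T(y')|\le M_T(1+q\|u\|)\|y\| .
\]
A convex function lies above its tangents, so \eqref{eq:dom} implies
\[
\sum_{T\in\cS}P(T)\sgn(e_T(y'))\,|e_T(y')|^{q-1}h_T(y')\le0 .
\]
Separating the term $T=S$ and cancelling $\|y\|^q$, we obtain
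\[
\tfrac12P_*M_S(q-b)^{q-1}\le(1+q\|u\|)\max_{T\in\cS\setminus\{S\}}M_T\big(q|e_T(u)|+b\big)^{q-1}.
\]
Divide by $Mq^{q-1}$, take $q$th roots, and let $q\to\infty$. The result is $r_S\le\max_{T\ne S}r_T|e_T(u)|$. Samples outside $\cF$ have $r_T=0$, so this is \eqref{eq:mask}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:shrink}}

\begin{proof}
Minimizing $\max_S|e_S(y)|$ subject to $\theta(y)=1$ is a linear program, so the minimum is attained. By \eqref{eq:over} it equals $1/\rho$ for some $\rho\in(0,1)$. Lemma \ref{lem:dual} gives $\theta=\sum_S\nu_Se_S$ with $\sum_S|\nu_S|\le\rho$. Hence $L(\theta)\le\sum_S|\nu_S|L(e_S)$ for every $L\in\cL$. Put
\[
k(S)=P_*\Big(\frac{|\nu_S|}{P(S)}+1-\rho\Big).
\]
Since $P_*\le1/2$, we have $0<k(S)<1$. Also $\sum_SP(S)k(S)\le P_*$. The error of $\delta$ on the sample $S$ is $(1-k(S))e_S-k(S)\theta$. By convexity and symmetry,
\begin{align*}
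R_L(\delta)&\le R_L(\HT)-\sum_SP(S)k(S)L(e_S)+P_*L(\theta)\\
&=\{1-P_*(1-\rho)\}R_L(\HT)-P_*\Big\{\sum_S|\nu_S|L(e_S)-L(\theta)\Big\}.
\end{align*}
This proves \eqref{eq:uniform} with $\kappa=P_*(1-\rho)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rare} and Corollary \ref{cor:degree}}

We use the Lov\'asz Local Lemma in the following form; see \citet[Theorems 1.1 and 2.1]{HSS11}.

\begin{lemma}
\label{lem:lll}
Let $\mathcal A$ be a finite family of events determined by finitely many independent random variables. For an event $B$ determined by these variables, let $\Gamma(B)$ be the set of members of $\mathcal A$, other than $B$, that share a variable with $B$. Suppose that $x\in(0,1)$ and that $\Pp(A)\le x(1-x)^{|\Gamma(A)|}$ for all $A\in\mathcal A$. Then with positive probability no member of $\mathcal A$ occurs. Conditionally on this, each $B$ has probability at most $\Pp(B)(1-x)^{-|\Gamma(B)|}$.
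\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rare}]
A graph without edges has $s=1$, so the hypothesis implies $D\ge2$. Fix $y$ with $\theta\ne0$, and put $M=\max_{S\in\cS}|e_S(y)|$.

Suppose first that $\eta n\le4D^4$. Then $\gamma=\Pp(S(\bZ)\ne\emptyset)\le ns<1/2$. The conditional mean of $\HT$ given a nonempty sample is $\theta/\gamma$, so $M\ge(1/\gamma-1)|\theta|>|\theta|$. From now on assume $\eta n>4D^4$.

\emph{Step 1: comparison with independent assignment.}
Let $\Pp_0$ be the Bernoulli design with parameter $p$. We claim that, for any treatment pattern on at most $D$ units, the probabilities under $\Pp$ and $\Pp_0$ are within a factor $1.1$ of each other. For a CRD and a pattern with $a$ treated and $b$ control units, their ratio is
\[
\frac{\prod_{l<a}(1-l/n_t)\,\prod_{l<b}\{1-l/(n-n_t)\}}{\prod_{l<a+b}(1-l/n)} .
\]
The numerator and denominator both lie between $1-D^2/(2\eta n)\ge31/32$ and $1$. For the restricted Bernoulli design, the event $\bZ\in\{\mathbf0,\mathbf1\}$ has $\Pp_0$-probability at most $2(1-\eta)^{n-D}\le2\exp(-63)$, both unconditionally and given the pattern. The claim follows.

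Let $A_i\subset\{0,1\}^n$ be the event that unit $i$ is in condition $\tau_0$ or $\tau_1$. It depends only on $\bz_{N_i^+}$, and $\Pp_0(A_i)\le1.1s$. Define $g(\bz)=H_{S(\bz)}(y)$ on all of $\{0,1\}^n$. Then $g=\sum_ig_i$, where $g_i$ depends only on $\bz_{N_i^+}$ and vanishes outside $A_i$. Let $\partial_vg$ be the change in $g$ when $z_v$ is switched from $0$ to $1$, and let $b_v=\max_{\bz}|\partial_vg(\bz)|$. Only the terms $g_i$ with $i\in N_v^+$ contribute to $\partial_vg$. So $\partial_vg$ depends only on the treatments of the other units within distance two of $v$. Note that a ball of radius $r$ in $G$ has at most $D^r$ units.

\emph{Step 2: an upper bound on $|\theta|$.}
An event determined by $\bz_{N_i^+}$ shares variables with at most $D^2$ of the events $A_l$. Since $(1-2s)^{D^2}\ge1-2sD^2\ge0.99$, Lemma \ref{lem:lll} applies under $\Pp_0$ with $x=2s$. Let $\bZ'$ be independent of $\bZ$ and have the law $\Pp_0$ conditioned on no $A_l$ occurring. Put
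\[
\bW^v=(Z_1,\dots,Z_v,Z'_{v+1},\dots,Z'_n),\qquad v=0,\dots,n .
\]
Summing over the patterns on $N_i^+$, and using Step 1 for $\bZ$ and Lemma \ref{lem:lll} for $\bZ'$, we get
\[
\Pp(\bW^v\in A_i)\le\frac{1.1}{0.99}\,\Pp_0(A_i)\le1.5s .
\]
The difference $g(\bW^v)-g(\bW^{v-1})$ is at most $b_v$ in absolute value. It is zero unless $\bW^v$ or $\bW^{v-1}$ lies in $A_i$ for some $i\in N_v^+$. Since $g(\bW^0)=0$ and $\E g(\bW^n)=\theta$,
\begin{equation}
\label{eq:upper}
|\theta|\le3sD\sum_vb_v .
\end{equation}

\emph{Step 3: a lower bound on $M$.}
Let $n_1=n_t$ for a CRD, and $n_1=\lfloor n/2\rfloor$ otherwise. Every assignment with $n_1$ treated units has positive probability, and $\min(n_1,n-n_1)\ge\eta n/2$. Put $\ell=\lfloor\eta n/(2D^4)\rfloor$, so that $\ell\ge\eta n/(3D^4)$.

Greedy coloring splits the units into at most $D^4$ classes, within each of which all distances are at least five. Cut the classes into groups of at most $\ell$ units. This can be done with at most $D^4+n/\ell\le4D^4/\eta$ groups.

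Fix a group $V$. Give each $v\in V$ a partner $v'$ so that all $2|V|$ units are at mutual distance at least five. The partners can be chosen one at a time, because fewer than $2\ell$ balls of radius four cannot cover the graph. The balls of radius two around these $2|V|$ units are disjoint.

Around each $v\in V$, fix a pattern for which $|\partial_vg|=b_v$. Around each partner, fix a pattern for which $\partial_{v'}g=0$. The latter exists because the $\Pp_0$-probability that some value of $z_{v'}$ makes some $A_i$ with $i\in N_{v'}^+$ occur is at most $1.1sD/\eta<1$. Treat exactly one unit of each pair $\{v,v'\}$. At most $2\ell D^2\le\eta n/4$ treatments have now been prescribed, so the others can be fixed to give $n_1$ treated units in total.

Exchanging the treatments of $v$ and $v'$ preserves this total. It changes $g$ by $b_v$ in absolute value, in a direction that does not depend on the other pairs. Hence there are two assignments of positive probability at which the values of $g$ differ by $\sum_{v\in V}b_v$. This sum is therefore at most $2M$. Adding over the groups gives $\sum_vb_v\le8D^4M/\eta$. With \eqref{eq:upper},
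\[
|\theta|\le\frac{24sD^5}{\eta}M\le\frac{24}{25}M ,
\]
which proves \eqref{eq:over}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:degree}]
The hypothesis forces $d\ge1$. For both estimands, the conditions $\tau_0$ and $\tau_1$ require all neighbors of a unit to have the same treatment. Under each of the three designs, $d$ given units have the same treatment with probability at most $p^d+(1-p)^d\le(1-\eta)^{d-1}$. This bounds $s$. If $p=1/2$ and $d\ge5\log_2D+7$, then $sD^5\le1/64<\eta/25$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:log}}

The following lemma is our tool for ruling out masking families.

\begin{lemma}
\label{lem:exclude}
Let $\cF$ be masking and let $\cG\subset\cF$ be nonempty. Let $S$ be minimal under inclusion among the members of $\cG$ of largest weight. Then there is no $u$ that vanishes on $S$ and satisfies
\[
\theta(u)=1,\qquad0\le H_T(u)<2\ \text{ for }T\in\cG,\qquad H_T(u)=1\ \text{ for }T\in\cF\setminus\cG .
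\]
\end{lemma}

\begin{proof}
Given such a $u$, put $u'=(1-t)u+t\omega_S$ for a small $t>0$. Then $u'$ vanishes on $S$, $\theta(u')=1$ and $|e_S(u')|=1$. If $T\in\cG$ and $T\not\subset S$, then $0<H_T(u')<2$, so $|e_T(u')|<1$, while $r_T\le r_S$. If $T\in\cG$ is a proper subset of $S$, then $|e_T(u')|=1$ and $r_T<r_S$. If $T\in\cF\setminus\cG$, then $e_T(u')=O(t)$. In each case $r_T|e_T(u')|<r_S$, contrary to \eqref{eq:mask}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Fix $c'$ with $1-p<c'<1$. Let $m$ be large and put $\ell=\lceil cm\rceil$, so that $2\le\ell\le c'm$. Take a set $W$ of $m$ \emph{core} units. For each $B\subset W$ with $|B|\ge\ell$, add an \emph{outer} unit whose set of neighbors is $B$. There are no other edges. A core unit has degree between $\binom{m-1}{\ell-1}\ge\ell$ and $2^{m-1}$. Thus $d=\ell$ and $D\le2^m$, so $d\ge c\log_2D$.

Treating everyone gives the empty sample. Hence the design is not exhaustive, and $\operatorname{Var}(\HT)\ge P(\emptyset)\theta^2$. The mean squared error of $(1-k)\HT$ is then at most $\{(1-k)^2+k^2/P(\emptyset)\}\operatorname{Var}(\HT)$. So the constant shrinkage of \citet{KA18} dominates $\HT$ under squared error for small $k>0$. By Theorems \ref{thm:convex} and \ref{thm:power}, it remains to show that there is no masking family.

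Given an assignment, let $C$ be the set of core units in control if there are at least $\ell$ of them, and let $C=\emptyset$ otherwise. The outer unit attached to $B$ has an index in the sample exactly when $B\subset C$. So $C$ is the union of these sets $B$, and is a function $C(S)$ of the sample. Put
\[
\cU_S=\{B\subset W:|B|\ge\ell,\ B\not\subset C(S)\}.
\]
Let $\phi$ be any function on the subsets of $W$ that vanishes outside $\cU_S$. The complement of $\cU_S$ is closed under taking subsets, so M\"obius inversion gives $\phi(C)=\sum_{B\in\cU_S}x_BI(B\subset C)$ for some numbers $x_B$. Set $u_j=\pi_jx_B$ for both indices $j$ of the outer unit attached to $B\in\cU_S$, and $u_j=0$ elsewhere. Then $u$ vanishes on $S$, and
\[
H_T(u)=\phi(C(T))\quad\text{for all }T\in\cS,\qquad\theta(u)=\E\phi(C).
\]
Suppose that $\cF$ is masking. We apply Lemma \ref{lem:exclude} three times.

First let $\cG=\{S\in\cF:|C(S)|\le c'm\}$. For $S\in\cG$, every set with more than $c'm$ elements is in $\cU_S$. Let $\phi$ equal $1$ on these sets, and equal
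\[
\lambda=\frac{\Pp(|C|\le c'm)}{\Pp(|C|\le c'm,\ C\in\cU_S)}
\]
on the rest of $\cU_S$. Then $\E\phi(C)=1$. As $m\to\infty$, we have $\Pp(|C|\le c'm)\to1$ and, uniformly in $S\in\cG$,
\[
\Pp(C\notin\cU_S)\le\Pp\{\mathrm{Bin}(m,1-p)<\ell\}+p^{(1-c')m}\to0 .
\]
So $\lambda<2$ once $m$ exceeds a bound that depends only on $p$, $c$ and $c'$. The lemma shows that $\cG$ is empty. Thus $|C(T)|>c'm\ge\ell$ for all $T\in\cF$.

Next let $\cG=\{S\in\cF:C(S)\ne W\}$. For $S\in\cG$, choose $B\in\cU_S$ with $|B|=\ell$. Put $\phi(W)=1$, let $\phi$ vanish except at $W$ and $B$, and choose $\phi(B)$ so that $\E\phi(C)=1$. Then $H_T(u)=0$ on $\cG$ and $H_T(u)=1$ on $\cF\setminus\cG$. Again $\cG$ is empty.

Every member of $\cF$ therefore has $C(T)=W$, and none contains the index $(v,1)$ of a core unit $v$. Taking $\cG=\cF$ and $u=\iota_{(v,1)}$ contradicts the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nested}}

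\begin{proof}
If \eqref{eq:over} fails, there is a $y$ with $\theta(y)=1$ such that $g(\bz)=H_{S(\bz)}(y)$ lies in $[0,2]$ for every $\bz$. Write $x_j=y_j/\pi_j$.

(i) Call two units twins if their closed neighborhoods coincide. Twins have the same propensity scores. Fix a unit $i$ and $a\in\{0,1\}$. Give treatment $a$ to $N_i^+$ and to the units at odd distance from $i$. Give treatment $1-a$ to the units at even distance at least two. In each other component, alternate treatments according to the distance from an arbitrary root.

Every unit outside $N_i^+$ now has a neighbor with the opposite treatment. A unit $l\in N_i^+$ has no such neighbor exactly when $N_l^+\subset N_i^+$, that is, when $l$ is a twin of $i$. Since $g\ge0$, the sum of $x_{(l,a)}$ over each class of twins is nonnegative. Summing over the classes gives the contradiction
\[
1=\sum_j\pi_jx_j\le p^{d+1}g(\mathbf1)+(1-p)^{d+1}g(\mathbf0)<1 .
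\]

(ii) The mean of $g$ when each unit is independently in control with probability $t$ is
\[
f(t)=\sum_i\big\{x_{(i,1)}t^{|N_i|}(1-t)+x_{(i,0)}t^{|N_i|+1}\big\}.
\]
Thus $0\le f\le2$ on $[0,1]$ and $f(1-p)=1$. We claim that $f$ is a nonnegative combination of the functions $t^m(1-t)$ and $t^{m+1}$ with $m\ge d$. If $G$ is regular, then $f(t)=X_1t^d(1-t)+X_0t^{d+1}$, and $f\ge0$ near $0$ and at $1$ gives $X_1,X_0\ge0$. If $N_l\not\subset N_i^+$ for all $l\ne i$, then the assignments with control sets $N_i$ and $N_i^+$ have samples $\{(i,1)\}$ and $\{(i,0)\}$, so every $x_j\ge0$. This proves the claim.

Let $t_*=d/(d+1)\ge1-p$. Moving from $t=1-p$ to $t=t_*$ multiplies each of these functions by at least
\[
\Big(\frac{t_*}{1-p}\Big)^d\,\frac{1-t_*}{p}>2 .
\]
Hence $f(t_*)>2$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:regular}}

\begin{proof}
The propensity scores are $\pi_1=p^{d+1}$ and $\pi_0=(1-p)^{d+1}$. Their sum is less than one, so the design is not exhaustive and the numbers $\lambda_a=1/\pi_a-1$ satisfy $\lambda_0\lambda_1>1$. Let $S_1=S(\mathbf1)$ and $S_0=S(\mathbf0)$. If $u$ vanishes on $S_a$, then $e_{S_a}(u)=-\theta(u)$ and $e_{S_{1-a}}(u)=\lambda_{1-a}\theta(u)$. So $\{S_0,S_1\}$ is masking with weights $r_0,r_1$ exactly when $r_1\le\lambda_0r_0$ and $r_0\le\lambda_1r_1$. Such weights always exist, and they can be taken equal if $\pi_0,\pi_1\le1/2$. Theorems \ref{thm:convex} and \ref{thm:power} give the claims of inadmissibility.

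Now let $\pi_j>1/2$ for some index $j$, and suppose that $\cF$ is masking with equal weights. If some member of $\cF$ omits $j$, so does some minimal member, and $u=\iota_j$ contradicts Lemma \ref{lem:exclude} with $\cG=\cF$. Otherwise no member contains the other index $j'$ of the same unit, and $u=\iota_{j'}$ contradicts the lemma. By Theorem \ref{thm:convex}, $\HT$ is not simultaneously dominated.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cluster}}

\begin{proof}
By Proposition \ref{prop:exhaustive} we may assume that the design is not exhaustive. For each $S\in\cS$ we find a vector $u$ that vanishes on $S$, has $\theta(u)=1$, and satisfies $0\le H_T(u)<2$ for all $T\in\cS$. Lemma \ref{lem:exclude} with $\cG=\cF$ then rules out every masking family, and Theorems \ref{thm:convex} and \ref{thm:power} give the result.

Select one interior unit in each cluster. Its propensity scores are $K_t/K$ and $1-K_t/K$. Through these units, the sample determines the assignment.

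If $K_t\ne K/2$, take a selected unit whose cluster is in the smaller arm under $S$. Its unobserved index $j$ has $\pi_j>1/2$, so $u=\iota_j$ works.

If $K_t=K/2$, let $u^0$ put mass $1/K$ on the unobserved index of each selected unit. Then $H_T(u^0)$ is twice the fraction of clusters whose treatments under $S$ and $T$ differ. It is $0$ at $S$, it is $2$ at the sample $\bar S$ of the opposite assignment, and it lies in $(0,2)$ at all other samples. The design is symmetric in the two arms and is not exhaustive, so some unit has both propensity scores below $1/2$. Let $j\notin S$ be an index of that unit. Then $H_{\bar S}(\iota_j)\in\{0,1/\pi_j\}$ differs from $2$. The vector $u=(1-t)u^0+t\iota_j$ works for a small $t$ of the appropriate sign.
\end{proof}

\subsection{Proof of Proposition \ref{prop:asym}}

\begin{proof}
Fix any values of the nuisance outcomes. The functions $h_S$ of Lemma \ref{lem:reduce} do not depend on the loss, and satisfy \eqref{eq:dom} for both losses. Suppose that the family $\cF$ of samples with $h_S$ not identically zero is nonempty, and let $S$ be a minimal member. The vector $u=-\omega_S$ has $e_S(u)=1$, and $e_T(u)<1$ for every other $T\in\cF$.

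Choose $y$ with $h_S(y)\ne0$, and let $\sigma$ be the sign of $h_S(y)$. Evaluate \eqref{eq:dom} at $y+\sigma tu$ for $L(x)=\exp(\sigma x)-\sigma x-1$. As $t\to\infty$, the term of $S$ is asymptotic to a positive multiple of $\exp(t)$. The term of any other $T\in\cF$ is at least $-L(e_T(y)+\sigma te_T(u))$, which is $o(\exp(t))$. This contradicts \eqref{eq:dom}.

Hence $\E[\delta\mid S(\bZ)]=\HT$ at every table. The losses are strictly convex, so the assumed risk inequality and Jensen's inequality force $\delta=\HT$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:zeroone}}

\begin{proof}
Fix the nuisance outcomes. For an assignment $\bz$ of positive probability, let $h_{\bz}(y)$ be the value of $\delta-\HT$. It is a Borel function of the coordinates in $S(\bz)$. Suppose that these functions are not all zero.

A \emph{slice} is a subset of $\mathbb R^J$ obtained by fixing the coordinates in some $B\subset J$. It carries Lebesgue measure in the free coordinates, or a point mass if $B=J$. Call $\bz$ \emph{active} on a slice if $h_{\bz}$ is not zero almost everywhere on it. Some slice with $B=J$ has an active assignment. Among the slices that have one, choose a slice with $|B|$ smallest. An active $\bz$ stays active when the coordinates in $B\setminus S(\bz)$ are freed. Hence $B\subset S(\bz)$ for every active $\bz$.

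Let $T$ be maximal among the samples of active assignments, and let $\Pi$ be the hyperplane of the slice on which $e_T=0$. For any $\bz$, the hypothesis provides an index $j'\notin T\cup S(\bz)$. The coordinate $y_{j'}$ is free, has coefficient $-1$ in $e_T$, and does not affect $h_{\bz}$. So $\Pi$ is parametrized by the other free coordinates, and $h_{\bz}$ is zero almost everywhere on $\Pi$ exactly when $\bz$ is inactive.

Suppose that $\bz$ is active and $S(\bz)\ne T$. By maximality there is an index $j\in T\setminus S(\bz)$, and $j\notin B$. The vector $u=\iota_j+(1/\pi_j-1)\iota_{j'}$ satisfies $e_T(u)=0$, so it is parallel to $\Pi$. Moving along $u$ changes $\theta$ but does not change the data under $\bz$. By Fubini's theorem, $\delta\ne\theta$ under $\bz$ at almost every point of $\Pi$.

At almost every $y\in\Pi$, the inactive assignments thus contribute equally to $\Pp(\delta=\theta)$ and $\Pp(\HT=\theta)$. The active assignments with $S(\bz)\ne T$ contribute nothing to the first probability. Those with $S(\bz)=T$ all contribute to the second. The assumed inequality forces $h_{\bz}=0$ almost everywhere on $\Pi$ for these last assignments. This contradicts the fact that they are active.
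\end{proof}

\end{document}
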